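# Exact Boundaries Do Not Certify the Interior of TSO-DSO Flexibility Regions in Radial Networks with Two R/X Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu and Paolone trace the flexibility region of a radial network with the augmented relaxed optimal power flow (AR-OPF). They prove that the enclosed region is AC feasible under ex-ante conditions. When these fail, they accept the region if the relaxation is numerically exact on its boundary. This paper shows that the second criterion cannot be turned into a guarantee. For any two distinct R/X ratios and any voltage band around the slack voltage, we construct shunt-free networks in which the AR-OPF is exact in every direction, while an arbitrarily small fraction of the enclosed area is feasible. The convex set returned by their algorithm can contain no feasible point at all. For networks with an exact boundary, bounded depth and binary-encoded data, it is NP-hard to distinguish a fully feasible region from such a hollow one, and $\Pi_2^p$-hard to decide full feasibility. With a single R/X ratio, no shunts and usual voltage limits, hollow regions do not occur. The examples are worst-case constructions: their impedances span many orders of magnitude, and their voltage violations are very small.

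## I. Introduction

A distribution system operator (DSO) that reports a flexibility region (FR) promises the transmission system operator (TSO) that every active and reactive power exchange in the region can be delivered. The region is usually computed by optimizing in a number of directions and joining the resulting points [2]. The computation thus visits a curve, whereas the promise covers everything inside it. Whether the curve can vouch for its interior is therefore a basic question for TSO-DSO coordination.

### A. Interior Feasibility Problems

Liu and Paolone [1] give a positive answer for the AR-OPF of Nick et al. [3]. Under four matrix conditions, their losses-regularized relaxation is exact for all directions and all regularization weights above a threshold. The traced curves shrink to a point as the weight grows, so they sweep the enclosed region with feasible points. If the conditions fail, as in two of the nine test networks of [1], the algorithms check the relaxation residuals on one curve and report the region as numerically validated. No theorem is claimed for this case.

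A theorem for this case would be the natural improvement of [1], because the AR-OPF is often exact when its sufficient conditions fail [4]. Known results neither prove nor refute it. FRs can have holes, as in a test case of Prionistis et al. reported in [1], but the AR-OPF is conservative and need not enclose them. Mešter [5] shows that losses can reverse voltage sensitivities, and gives an injection interval whose interior has a higher voltage than its endpoints. The AR-OPF, however, guards against overvoltage by construction. The certificates of [6], [7] concern exactness at optimal solutions. AC feasibility is NP-hard on trees [8] and strongly NP-hard in general [9], but these results do not address a region surrounded by exact solutions of a convex relaxation.

### B. Contribution of the Paper

We settle the question negatively. All results concern shunt-free radial networks.

1. *Hollow regions with exact boundaries:* With any two R/X ratios, almost all of the enclosed region can be infeasible, even though the first two conditions of [1] hold with an arbitrary margin (Theorem 1). One ratio does not suffice when $v^{\max}<2v^{\min}$ (Proposition 1).

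2. *Sharpness of the sweeping argument:* Exactness on a closed set of tracing parameters that includes the outermost curve guarantees interior feasibility only if the set contains every parameter (Corollary 1).

3. *Hardness of a complete test:* Even with an exact boundary and bounded depth, distinguishing full regions from hollow ones is NP-hard, and deciding interior feasibility is $\Pi_2^p$-hard, for binary-encoded data (Theorem 2).

## II. Problem Statement

### A. Notations and Definitions

We use the model of [1], [3] with zero shunts. Bus 0 is the slack bus and has one neighbor, bus 1. Line $l\in\{1,\dots,L\}$ joins $\operatorname{up}(l)$ to bus $l$. We write $k\preceq l$ if line $k$ lies on the path from bus 0 to bus $l$, and $k\prec l$ if also $k\ne l$. Complex numbers are treated as vectors in $\mathbb R^2$, with $(a,b)^\perp=(-b,a)$, $e_1=(1,0)$ and $\mathbf 1=(1,1)$. Vector inequalities are componentwise.

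The impedances are $z_l=(r_l,x_l)>0$, the absorptions $s_l=(p_l,q_l)$, and the sending-end flows $S_l$. The squared voltages and currents are $v_l$ and $f_l$. The power flow equations are

$$S_l=s_l+\sum_{m:\operatorname{up}(m)=l}S_m+z_lf_l,\tag{1a}$$

$$v_l=v_{\operatorname{up}(l)}-2z_l\cdot S_l+|z_l|^2f_l,\tag{1b}$$

$$f_l=|S_l|^2/v_{\operatorname{up}(l)}.\tag{1c}$$

The receiving-end flow is $S_l^b=S_l-z_lf_l$. The FR $\mathcal Y_{\rm AC}$ is the set of exchanges $y=S_1$ over the solutions of (1) with each $s_l$ in a given box, $v^{\min}\le v_l\le v^{\max}$, and $f_l\le I_l^{\max}$. We assume $0<v^{\min}<v_0<v^{\max}$.

The AR-OPF keeps (1a), (1b) and the boxes, and replaces (1c) by

$$f_l\ge |S_l|^2/v_{\operatorname{up}(l)}.\tag{2}$$

Let $(\hat S,\bar v)$ solve (1a) and (1b) with $f=0$. Let $\bar S,\bar S^b$ be the flows given by (1a) with an auxiliary variable $\bar f$ in place of $f$. Put $\mathcal N(U,V)=\max(U_1^2,V_1^2)+\max(U_2^2,V_2^2)$. The remaining constraints [3, (11), (12)] are

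$$v^{\min}\le v_l,\qquad \bar v_l\le v^{\max},\tag{3a}$$

$$\frac{\mathcal N(\hat S_l,\bar S_l)}{v_{\operatorname{up}(l)}},\ \frac{\mathcal N(\hat S_l,\bar S^b_l)}{v_l}\ \le\ \min(\bar f_l,I_l^{\max}),\tag{3b}$$

$$S_l\le\bar S_l\le(P_l^{\max},Q_l^{\max}).\tag{3c}$$

We have $v=\bar v-\mathbf Df$, and the matrices of [3] reduce to

$$\begin{aligned}\mathbf D_{lm}&=\textstyle\sum_{k\preceq l}\big(|z_k|^2[k=m]+2z_k\cdot z_m[k\prec m]\big),\\ \mathbf E_{lm}&=2(\pi_lr_m+\varrho_lx_m)[l\preceq m]+(\pi_l^2+\varrho_l^2)\mathbf D_{lm}.\end{aligned}\tag{4}$$

Here $[\cdot]$ is an indicator, $\pi_l=\max(P_l^{\max},|\sum_{m\succeq l}p_m^{\min}|)/v^{\min}$, and $\varrho_l$ is its reactive counterpart. Of the four conditions of [1], (C1′) is automatic without shunts, and (C2′) requires the spectral radius $\rho(\mathbf E)$ to be below 1. We do not use (C3′) or (C4′-FR).

### B. Boundary Tracing and Ex-post Validation

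For a direction $\gamma$ and a weight $\varepsilon\ge1$, put $\lambda=(\cos\gamma,\sin\gamma)/\varepsilon$. After division by $\varepsilon$, the objective of [1] is

$$J_\lambda=(\mathbf 1+\lambda)\cdot y-\sum_l(p_l+q_l).\tag{5}$$

The parameter $\lambda$ ranges over the closed unit disk $\mathbb D$, with $\lambda=0$ representing loss minimization. On $\mathbb D$, the vector $\mathbf 1+\lambda$ is nonnegative and nonzero.

The AR-OPF is *exact at* $\lambda$ if it is feasible and every minimizer of $J_\lambda$ satisfies (1c). If it is exact on the unit circle, the optimal exchanges form a continuous closed curve $\Gamma_1$ [1, proof of Lemma 3]. The region $\mathcal K_1$ consists of $\Gamma_1$ and the points around which it has nonzero winding number.

Algorithm 2 of [1] starts at $\varepsilon=1$, solves the AR-OPF in $N_\gamma$ equally spaced directions, and forms the polygon $\widehat{\mathcal K}$. Suppose that the residuals of (2) are at most $\tau_{\rm ex}$ and that $\operatorname{conv}\widehat{\mathcal K}$ lies within distance $\tau_{\rm cvx}$ of $\widehat{\mathcal K}$. The algorithm then stops and returns $\mathcal H^{\rm safe}$, the erosion of $\operatorname{conv}\widehat{\mathcal K}$ by a disk of radius $\tau_{\rm cvx}$.

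We assume exact solves and fix any $N_\gamma\ge12$, $\tau_{\rm ex}\ge0$ and $0<\tau_{\rm cvx}\le0.1$. This covers the settings of [1].

## III. Limits of Certification from the Boundary

Fix nonparallel vectors $z_A,z_B>0$, the voltages $v^{\min},v_0,v^{\max}$, a parameter $\lambda^*$, and $\delta>0$ with $|\lambda^*|+\delta<1$. We call a network *tame* if:

- every impedance is a positive multiple of $z_A$ or $z_B$;
- $\rho(\mathbf E)\le\delta$, and $|z_l|\sqrt{I_l^{\max}}\le\delta$ for every line;
- the AR-OPF is exact at every $\lambda\in\mathbb D$ with $|\lambda-\lambda^*|\ge\delta$.

For $\lambda^*=0$, the last property means exactness in all directions for all $1\le\varepsilon\le1/\delta$. A tame network is *hollow* if $\mathcal K_1$ has positive area and

$$\operatorname{area}(\mathcal K_1\cap\mathcal Y_{\rm AC})\le\delta\operatorname{area}(\mathcal K_1).$$

**Theorem 1.** There is a tame, hollow network whose only flexible quantities are the active absorptions at two buses. If $\lambda^*=0$, it can be chosen so that Algorithm 2 of [1] stops at $\varepsilon=1$ with zero residuals and returns a set of positive area with $\mathcal H^{\rm safe}\cap\mathcal Y_{\rm AC}=\varnothing$.

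**Theorem 2.** Let $\lambda^*=0$ and let $z_A,z_B,v_0,v^{\max}$ be rational. After an arbitrarily small change of $v^{\min}$ to a suitable rational value, the following hold for tame networks of bounded depth with binary-encoded rational data.

1. It is NP-hard to distinguish networks with $\mathcal H^{\rm safe}\subseteq\mathcal K_1\subseteq\mathcal Y_{\rm AC}$ from hollow networks with $\mathcal H^{\rm safe}\cap\mathcal Y_{\rm AC}=\varnothing$.
2. Deciding $\mathcal K_1\subseteq\mathcal Y_{\rm AC}$ is $\Pi_2^p$-hard, and so is deciding $\mathcal H^{\rm safe}\subseteq\mathcal Y_{\rm AC}$.

The depth bound depends only on the fixed data. Both theorems are proved in Section V, using the construction of Section IV.

**Corollary 1.** Let $\mathcal A\subseteq\mathbb D$ be closed and contain the unit circle. Exactness on $\mathcal A$ implies $\mathcal K_1\subseteq\mathcal Y_{\rm AC}$ for all shunt-free radial networks if and only if $\mathcal A=\mathbb D$.

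*Proof:* Sufficiency is the argument of [1, Prop. 3], which uses the ex-ante conditions only to obtain exactness. For necessity, apply Theorem 1 with $\lambda^*\in\mathbb D\setminus\mathcal A$ and $\delta<\operatorname{dist}(\lambda^*,\mathcal A)$. ∎

The next statement shows that two ratios are needed for usual voltage bands, including ±10%. It adapts the perturbation argument of Gan et al. [6] to the AR-OPF.

**Proposition 1.** Suppose that all impedances are parallel, $v^{\max}<2v^{\min}$, and the AR-OPF is feasible. Then it is exact on $\mathbb D$, and $\mathcal K_1\subseteq\mathcal Y_{\rm AC}$.

*Proof:* By (1b), constraint (2) is equivalent to $f_lv_l\ge|S_l^b|^2$. Suppose it is strict on line $l$ at an optimum. Lower $f_l$ slightly. Moving upstream, change each $f_k$, $k\prec l$, by the change in $|S_k^b|^2$ divided by the old $v_k$.

All flow changes are parallel to the impedances. To first order, the change in $S_k$ is $1+2z_k\cdot S_k^b/v_k$ times the change in $S_k^b$. This factor is positive, since

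$$2z_k\cdot S_k^b\ge2z_k\cdot\hat S_k=\bar v_{\operatorname{up}(k)}-\bar v_k\ge v^{\min}-v^{\max}>-v_k .$$

Hence the sending-end flows on the path decrease. No voltage decreases, because $v_k=v_{\operatorname{up}(k)}-z_k\cdot(S_k+S_k^b)$. Thus (2) and (3) remain valid with the same $\bar f$, while $J_\lambda$ decreases, a contradiction. Corollary 1 gives the inclusion. ∎

## IV. Explicit Network Construction

A line carrying a fixed flow acts on small power increments as a linear map. With two line types, these maps can be composed to produce two effects at once.

- An extra loss on any line increases both components of $y$, so the objective never rewards fictitious losses.
- At certain internal buses, the voltage is insensitive to the resources to first order and *rises* with their losses.

The lower voltage limit at these buses then becomes a lower bound on losses. The extreme dispatches selected by tracing meet this bound, and the intermediate ones need not.

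### A. Steering of Incremental Power Flows

Write $z_l=h_l\tilde z_l$, with length $h_l>0$ and type $\tilde z_l\in\{z_A,z_B\}$. Give each line a loading vector $\sigma_l$, with $\zeta_l:=|\tilde z_l||\sigma_l|\le1/4$. The line is *loaded* if $\sigma_l\ne0$. Starting from $v_0^0=v_0$ and $T_0=\mathbf I$, define *base voltages* and *frames* by

$$v_l^0=v^0_{\operatorname{up}(l)}(1-2\tilde z_l\cdot\sigma_l+\zeta_l^2),\qquad T_l=T_{\operatorname{up}(l)}(\mathbf I-2\tilde z_l\sigma_l^\top)^{-1}.\tag{6}$$

Neither depends on the lengths. Matrix products of this kind underlie condition C1 of [6], which requires positivity on every segment of a path. We keep positivity only on segments that start at the slack bus. Call a frame $T$ *positive* if $\det T>0$, $Tz_A>0$ and $Tz_B>0$.

We use two kinds of loaded lines.

- A *shear line* has $\sigma_l\cdot\tilde z_l=0$. It multiplies the frame by $\mathbf I+2\tilde z_l\sigma_l^\top$ and the base voltage by $1+\zeta_l^2$.
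- A *drop line* has type $z_A$ and $\sigma_l=\zeta z_A/|z_A|^2$. It multiplies the base voltage by $(1-\zeta)^2$. Its matrix fixes $z_A^\perp$ and stretches $z_A$ by $1/(1-2\zeta)$.

**Lemma 1.** Two positive frames with equal determinants can be joined by finitely many shear lines, with all intermediate frames positive and $\sum\zeta_l^2$ arbitrarily small. For rational frames and types, the loading vectors can be rational.

*Proof:* Put $X=T[z_A\ z_B]$. Disregarding the bound on $\zeta_l$ for the moment, a shear line multiplies $X$ on the right by $U(a)=\left(\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right)$ or by $U(a)^\top$, with arbitrary $a$. The entrywise positive matrices of a given nonzero determinant are parameterized rationally by three of their entries, which range over $(0,\infty)^3$. The two frames are therefore joined by a compact path of positive frames.

Fix a small rational $b\ne0$. For $Z$ near $\mathbf I$ with $\det Z=1$, the equation

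$$ZU(b)^\top=U(a)U(b')^\top U(a')=\begin{pmatrix}1+ab'&a+a'+ab'a'\\b'&1+a'b'\end{pmatrix}$$

determines $a,a',b'$ rationally, with $(a,a',b')\to(0,0,b)$ as $Z\to\mathbf I$. So each sufficiently short step along the path is a product of four small shears, which preserve positivity.

Finally, replace each line by $n$ lines with loading $\sigma_l/n$. Their product is unchanged, the new frames are convex combinations of consecutive old ones with the same determinant, and $\sum\zeta_l^2$ is divided by $n$. ∎

We now build a *skeleton*, consisting of a trunk and three feeders. Its loaded lines satisfy $\sum\zeta_l^2\le\nu^2$, where $\nu\le1/4$ will depend only on the fixed data.

*Trunk.* Label the types so that $z_B=az_A-bz_A^\perp$ with $a,b>0$. For a large integer $\Lambda$, the frame defined by

$$Tz_A=\Lambda(2,1),\qquad Tz_A^\perp=\frac{|z_A|^2}{3\Lambda}(1,2)$$

is positive and has determinant 1. Reach it from $\mathbf I$ by Lemma 1. Then append $n$ equal drop lines that bring the base voltage to $v^{\min}$. Their contribution $n\zeta^2$ tends to 0 as $n\to\infty$. They only stretch $Tz_A$, so the frames remain positive. Call the last bus $c$. For Theorem 2, choose $\zeta$ rational and take the resulting base voltage as $v^{\min}$.

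*Feeders.* With $\zeta$ the loading of the drop lines, put

$$n_1=\frac{1-\zeta}{1-2\zeta}z_A,\qquad n_2=n_3=n_1+z_B,\qquad d_i=k_iT_cn_i^\perp ,$$

where the $k_i>0$ are specified below. Since $z_B^\perp=az_A^\perp+bz_A$, we have $z_A\cdot n_2^\perp>0$ and $d_i>0$. The vector $d_1$ is parallel to $(1,2)$, and the direction of $d_2$ tends to that of $(2,1)$ as $\Lambda\to\infty$. Choose $\Lambda$ so that their angle lies between $35^\circ$ and $37^\circ$.

Choose $k_1,k_2$ so that $(\mathbf 1+\lambda^*)\cdot d_i=1$. Put $k_3=\chi k_2$, with an integer $\chi$ such that $(\mathbf 1+\lambda)\cdot d_3\ge2$ on $\mathbb D$.

Let $F_i$ be the lower triangular matrix with first column $d_i$ and determinant $\det T_c$. It is a positive frame, and $F_i\ne T_c$ because $n_i^\perp$ has a negative first entry. Feeder $i$ is a path of shear lines from frame $T_c$ to frame $F_i$. Since $\det(T_c^{-1}F_i)=1$ and $\det(n^\perp,w)=-n\cdot w$,

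$$T_c^{-1}F_ie_1=k_in_i^\perp,\qquad n_i\cdot T_c^{-1}F_iz_A=-x_A/k_i,\tag{7}$$

where $x_A=\det(e_1,z_A)>0$. These two identities produce the voltage behavior described above.

### B. Templates

A *template* consists of three stars and a list of tests. Star $i$ has a hub variable $p_{i0}$, possibly leaf variables $p_{i1},p_{i2},\dots$, and weights $\mu_{im}>0$. Each variable lies in a compact interval, possibly a single point. Let $\mathcal P$ be the resulting box, and put

$$t_i=\sum_{m\ge0}p_{im},\qquad \ell_i=\mu_{i0}t_i^2+\sum_{m\ge1}\mu_{im}p_{im}^2,\qquad \ell=\ell_1+\ell_2+\ell_3 .$$

A *trivial* star has only a hub, fixed at 0.

There is a base test $\ell\ge\beta_0$. For $i=2,3$, there may be further tests $\ell\ge\alpha_{ij}t_i+\beta_{ij}$, with $0<\alpha_{i1}<\alpha_{i2}<\cdots$. The *margin* of a test is its left side minus its right side, and $\psi(p)$ is the smallest margin.

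Put $Y(p)=(t_1,t_2+\chi t_3)$. Let $\mathcal P_0$ be the face of $\mathcal P$ on which all variables of star 3 are at their lower bounds. We require the rectangle $R=Y(\mathcal P_0)$ to have sides of length at least 2. We write $R^a$ for $R$ with each side moved outward by $a$, or inward if $a<0$. Distances in these coordinates use the maximum norm.

**Proposition 2.** Let $0<e\le1/100$, and suppose that $\psi(p)\ge e$ whenever $p\in\mathcal P_0$ and $Y(p)\in\partial R$. Then there is a tame network whose flexible quantities are the active absorptions $p\in\mathcal P$, with the following properties. In suitable affine coordinates on the interface plane, there are continuous maps $\tilde Y,\tilde\psi$ on $\mathcal P$, within $e$ of $Y,\psi$, such that:

1. $R^{-2e}\subseteq\mathcal K_1\subseteq\tilde Y(\mathcal P_0)\subseteq R^e$.
2. A point of $R^e$ lies in $\mathcal Y_{\rm AC}$ if and only if it equals $\tilde Y(p)$ for some $p\in\mathcal P$ with $\tilde\psi(p)\ge0$.
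3. If $\lambda^*=0$ and $e\le\tau_{\rm cvx}/8$, Algorithm 2 of [1] stops at $\varepsilon=1$, and $R^{-1/2}\subseteq\mathcal H^{\rm safe}\subseteq R^{-\tau_{\rm cvx}/4}\subseteq\mathcal K_1$.

The depth is at most a constant plus the number of tests. For a fixed rational skeleton, the network is computable in polynomial time from a rational template and rational $e$.

### C. Proof of Proposition 2

Let the integer $\Theta\ge2$ bound the numbers of variables and tests, the absolute values of the template data, $1/e$, and all $1/(\alpha_{ij}-\alpha_{i,j-1})$. Here $\alpha_{i0}=0$ and $\beta_{i0}=\beta_0$.

The construction has one small parameter $\kappa$. The notation $O^*(\kappa^j)$ means a bound of $\kappa^j$ times a polynomial in $\Theta$ that depends only on the skeleton and the fixed data. We take $1/\kappa$ to be a sufficiently large fixed power of $\Theta$.

#### 1) The network

Attach feeder 1 to $c$. Join $c$ to a new bus $c'$ by an unloaded line of type $z_B$. For $i=2,3$, attach to $c'$ a chain of unloaded lines of type $z_A$, with one bus $(i,j)$ per test on $t_i$. Attach feeder $i$ to the end of this chain, or to $c'$ if the chain is empty. The buses $c$, $c'$ and $(i,j)$ form the *core*.

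Join the end of feeder $i$ to the hub of star $i$, and the hub to its leaves, by unloaded lines of type $z_A$. We call these *star lines*. Core buses have base voltage $v^{\min}$. All other base voltages exceed $v^{\min}$ by a margin that depends only on the skeleton.

Number the loaded lines $1,\dots,n_L$, increasing along every path from the slack bus. Give the $j$th one the length $\kappa^{2(n_L+1-j)}$. Set

$$h_{c'}=h_c,\qquad h_{(i,j)}=\kappa h_c\frac{\alpha_{ij}-\alpha_{i,j-1}}{2k_i\,z_A\cdot n_i^\perp}.$$

The star line $l$ that ends at the bus of $p_{im}$ has length $\kappa\mu_{im}k_iv_l^0/(2x_A)$. Thus

$$\begin{gathered}h_l=O^*(\kappa)\text{ on star lines},\qquad h_l=O^*(\kappa^2)\text{ elsewhere},\\ h_k/h_l=O^*(\kappa^2)\quad\text{if }k\prec l\text{ and }l\text{ is loaded}.\end{gathered}\tag{8}$$

Put $S_l^0=v^0_{\operatorname{up}(l)}\sigma_l/h_l$, and define $f^0$ and $s^0$ by (1c) and (1a). By (6), this base state also satisfies (1b).

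The absorptions are $s=s^0+\Delta s$. At star buses, $s^0=0$ and $\Delta s=p_{im}e_1$. At a core bus $l$, $\Delta s_l=o_l-\sum_m o_m$, where the sum runs over its children in the core. Elsewhere $\Delta s=0$. The fixed offsets $o_l=O^*(1)$ are the multiples of $z_A$ defined by

$$-2n_1\cdot o_c=\Omega,\qquad 2z_B\cdot o_{c'}=\Omega+\kappa\beta_0,\qquad 2h_{(i,j)}z_A\cdot o_{(i,j)}=\kappa h_c(\beta_{ij}-\beta_{i,j-1}),$$

where $\Omega=1+\max_{\mathcal P}|2n_1\cdot\sum_ik_it_in_i^\perp|$.

#### 2) Power flow solutions

Put $g_l=h_l(f_l-f_l^0)$, $w_l=S_l-S_l^0$ and $u_l=v_l-v_l^0$. Equations (1a) and (1b) become

$$w_l=\sum_{m\succeq l}(\Delta s_m+\tilde z_mg_m),\qquad u_l=\sum_{k\preceq l}h_k\big(|\tilde z_k|^2g_k-2\tilde z_k\cdot w_k\big).\tag{9}$$

Constraint (2) becomes $\eta_l:=g_l-\Phi_l(g,p)\ge0$, where, with $k=\operatorname{up}(l)$,

$$\Phi_l=h_l\Big(\frac{|S_l|^2}{v_k}-f_l^0\Big)=\frac{2v_k^0\,\sigma_l\cdot w_l+h_l|w_l|^2-v_k^0|\sigma_l|^2u_k/h_l}{v_k^0+u_k}.$$

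The function $\Phi_l$ is convex where the voltages are positive. On any ball $|g|\le O^*(1)$, (8) gives $u=O^*(\kappa)$, and $u_k/h_l=O^*(\kappa^2)$ for loaded $l$. Hence

$$\Phi_l=2\sigma_l\cdot w_l+h_l|w_l|^2/v_k^0+O^*(\kappa^2),\tag{10}$$

and the error bound also holds for first derivatives.

Put $\theta_l=g_l-2\sigma_l\cdot w_l$. Substitution into (9) gives

$$(\mathbf I-2\tilde z_l\sigma_l^\top)w_l=\Delta s_l+\tilde z_l\theta_l+\sum_{m:\operatorname{up}(m)=l}w_m,$$

and therefore

$$T_{\operatorname{up}(l)}w_l=\sum_{m\succeq l}T_m(\Delta s_m+\tilde z_m\theta_m).\tag{11}$$

So $g$ is an affine function of $(\theta,p)$ with $O^*(1)$ coefficients. By (10), the equation $g-\Phi(g,p)=\eta$ says that $\theta$ equals $\eta$ plus a function that is $O^*(\kappa)$, together with its first derivatives.

For $p\in\mathcal P$ and $|\eta|\le1$, the contraction principle now gives a unique solution $g(p,\eta)$ in any sufficiently large ball of radius $O^*(1)$. It is continuously differentiable. With $y^0=S_1^0+T_co_c$, (11) yields

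$$\begin{gathered}y(p,0)=y^0+\textstyle\sum_it_id_i+O^*(\kappa),\\ \partial y/\partial p_{im}=d_i+O^*(\kappa),\qquad \partial y/\partial\eta_l=T_l\tilde z_l+O^*(\kappa).\end{gathered}\tag{12}$$

Since the frames are positive, the entries of $\partial y/\partial\eta_l$ are bounded below by a positive constant.

We call $g(p,0)$ the *regular solution*. Introduce coordinates by $y=y^0+Y_1d_1+Y_2d_2$, and let $\tilde Y(p)$ represent $y(p,0)$. As $d_3=\chi d_2$, we have $\tilde Y=Y+O^*(\kappa)$.

No other power flow solution reaches $R^e$. To see this, let $g$ solve (1) with positive voltages, dispatch $p\in\mathcal P$, and exchange $y$ in $R^e$. Put $g^\circ=g(p,0)$. Convexity of $\Phi$ gives

$$\eta':=\big(\mathbf I-\partial_g\Phi(g^\circ,p)\big)(g-g^\circ)\ge0 .$$

Since $y$ is affine in $g$, we have $y-y(p,0)=\sum_l\eta'_l\,\partial y/\partial\eta_l$, with the derivatives taken at $(p,0)$. The left side is $O^*(1)$, so positivity gives $\eta'=O^*(1)$. Hence $g-g^\circ=O^*(1)$, and uniqueness in the ball gives $g=g^\circ$.

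#### 3) Lower voltage limits

Consider a regular solution. Outside the core, $v_l>v^{\min}$ because $u=O^*(\kappa)$.

By (10), $\theta_l=O^*(\kappa^2)$ except on star lines. The sum of $\theta_l$ over the lines of star $i$ is $\kappa k_i\ell_i/(2x_A)+O^*(\kappa^2)$. Let $\omega_i$ be the value of $w$ on the first line of feeder $i$. Equations (11) and (7) give

$$\omega_i=k_it_in_i^\perp+O^*(\kappa),\qquad -2n_i\cdot\omega_i=\kappa\ell_i+O^*(\kappa^2).\tag{13}$$

On the drop line $c$, up to errors $O^*(\kappa^2)$,

$$|z_A|^2g_c=2\zeta z_A\cdot w_c,\qquad(1-2\zeta)z_A\cdot w_c=z_A\cdot(o_c+\omega_1+\omega_2+\omega_3).$$

By (8), the lines above $c$ contribute $O^*(\kappa^2h_c)$ to $u_c$. Thus (9) gives

$$u_c/h_c=\Omega-2n_1\cdot(\omega_1+\omega_2+\omega_3)+O^*(\kappa^2)>0 .$$

The line $c'$ adds $-2z_B\cdot(o_{c'}+\omega_2+\omega_3)+O^*(\kappa^2)$ to this quantity. The line $(i,j)$ adds

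$$-\kappa(\alpha_{ij}-\alpha_{i,j-1})t_i-\kappa(\beta_{ij}-\beta_{i,j-1})+O^*(\kappa^2).$$

Using (13) and $n_2=n_3=n_1+z_B$, we obtain

$$\frac{u_{c'}}{\kappa h_c}=\ell-\beta_0+O^*(\kappa),\qquad\frac{u_{(i,j)}}{\kappa h_c}=\ell-\alpha_{ij}t_i-\beta_{ij}+O^*(\kappa).\tag{14}$$

Let $\tilde\psi$ be the minimum of the left sides in (14). Then $\tilde\psi=\psi+O^*(\kappa)$, and all lower voltage limits hold exactly when $\tilde\psi\ge0$.

#### 4) Remaining limits and the spectral radius

Base voltages are at most $v_0\exp(\nu^2)$. On a regular solution,

$$|z_k|^2f_k=v^0_{\operatorname{up}(k)}\zeta_k^2+O^*(\kappa),\qquad h_kh_mf_m=O^*(\kappa)\quad(k\prec m).$$

By (4), $\bar v_l\le v_0(1+\nu^2)\exp(\nu^2)+O^*(\kappa)$. This is below $v^{\max}$ for small $\nu$.

Let $W=O^*(1)$ be a positive integer bounding all $|w_l|$ on regular solutions. Set

$$B_l=2\sum_{m\succeq l}\big(\|S_m^0\|_1+W\big),\qquad P_l^{\max}=Q_l^{\max}=B_l,\qquad I_l^{\max}=\bar f_l=\frac{2B_l^2}{v^{\min}}.$$

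Then $|S_l|\le B_l/2$ and $f_l\le\bar f_l$. By (8):

- $h_kB_l=O^*(\kappa)$ if $k\prec l$, or if $k=l$ is unloaded;
- $B_l=2\|S_l^0\|_1(1+O^*(\kappa))$ if $l$ is loaded.

Let $C$ denote constants that depend only on the fixed data, and not on $\nu$. It follows that $|z_l|B_l\le C\nu$ on every line, and that the $B_m$ of the loaded lines $m\succeq l$ sum to at most $2B_l$. For small $\nu$, we get $|z_l|\sqrt{I_l^{\max}}\le\delta$ and

$$\sum_{m\succeq l}|z_m|\bar f_m\le\big(C\nu+O^*(\kappa)\big)B_l\le B_l/2 .$$

Each of $\hat S_l,\bar S_l,\bar S_l^b$ differs from $S_l$ by at most this sum, so it has norm at most $B_l$. This proves (3c), and also (3b) whenever $v\ge v^{\min}$. A regular solution with $\tilde\psi\ge0$ is therefore both AC feasible and AR-OPF feasible. Together with Steps 2 and 3, this proves Item 2.

The bound on $\hat S_l$ holds throughout $\mathcal P$, so $\pi_l=\varrho_l=B_l/v^{\min}$. By (4), the matrix with entries $|z_l|\mathbf E_{lm}/|z_m|$, which is similar to $\mathbf E$, is bounded entrywise by

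$$C\nu\,[\,l\text{ is loaded and }l\preceq m\,]+O^*(\kappa).$$

Apply it to the positive vector with entries $L^{-j(l)}$, where $j(l)\le n_L$ counts the loaded lines $k\prec l$. Each entry is multiplied by at most $2C\nu+O^*(\kappa)$. Hence $\rho(\mathbf E)\le\delta$ for small $\nu$.

#### 5) Exactness

Consider the convex *outer problem* of minimizing $J_\lambda$ subject only to (1a), (1b), (2), $v>0$ and $p\in\mathcal P$. In the coordinates $(p,\eta)$, (12) shows that $J_\lambda$ is strictly increasing in each $\eta_l$.

Let $p^*$ minimize $J_\lambda(p,0)$ over $\mathcal P$. Then $(p^*,0)$ is a local, and hence global, minimizer of the outer problem. All nearby minimizers satisfy (1c).

The minimizer is unique, by an argument as in [6, Th. 3]. A second one would give a segment of minimizers satisfying (1c). Along this segment, both $S_1$ and $f_1=|S_1|^2/v_0$ are affine. So $S_1$, $f_1$ and $v_1$ are constant, and the same follows for all lines by induction down the tree. By uniqueness and compactness, $p^*(\lambda)$ is continuous on $\mathbb D$.

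By (12),

$$\partial J_\lambda/\partial p_{im}=(\mathbf 1+\lambda)\cdot d_i-1+O^*(\kappa).$$

This is positive for $i=3$, so $p^*(\lambda)\in\mathcal P_0$. For $i=1,2$, it equals $\phi_i(\lambda)+O^*(\kappa)$, where $\phi_i(\lambda)=(\lambda-\lambda^*)\cdot d_i$.

Fix a positive constant $\phi_0\le\min(|d_1|,|d_2|)\sin2^\circ$ such that $\max_i|\phi_i(\lambda)|\ge\phi_0$ whenever $|\lambda-\lambda^*|\ge\delta$. At $p^*(\lambda)$,

$$t_i\text{ is minimal if }\phi_i(\lambda)\ge\phi_0,\qquad t_i\text{ is maximal if }\phi_i(\lambda)\le-\phi_0 .\tag{15}$$

For $|\lambda-\lambda^*|\ge\delta$, we thus have $Y(p^*)\in\partial R$, and so $\tilde\psi(p^*)\ge0$. By Step 4, the unique outer minimizer is AR-OPF feasible. The AR-OPF is therefore exact at $\lambda$, and the network is tame.

#### 6) The enclosed region

The curve $\Gamma_1$ is the restriction of $\lambda\mapsto\tilde Y(p^*(\lambda))$ to the unit circle. This map is continuous on $\mathbb D$, so its image contains every point of nonzero winding number. Hence $\mathcal K_1\subseteq\tilde Y(\mathcal P_0)$.

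Let $Y^\circ\in R^{-2e}$ and $|\lambda|=1$. By (15), the vectors $\tilde Y(p^*(\lambda))-Y^\circ$ and $-(\phi_1(\lambda),\phi_2(\lambda))$ have the same strict sign in at least one coordinate. The straight homotopy between these two curves avoids the origin. The second has winding number $\pm1$, since $|\lambda^*|<1$. This proves Item 1.

Now let $\lambda^*=0$. On the unit circle, the zeros of $\phi_1$ are at least $35^\circ$ from those of $\phi_2$. An arc between consecutive directions spans at most $30^\circ$, so it stays at least $2^\circ$ from the zeros of one $\phi_i$. By (15), the corresponding arc of $\Gamma_1$ and its chord lie within $e$ of the same side of $R$. Replacing arcs by chords preserves the winding numbers on $R^{-2e}$, and therefore

$$R^{-2e}\subseteq\widehat{\mathcal K}\subseteq\operatorname{conv}\widehat{\mathcal K}\subseteq R^e .$$

Since $\|d_1\|_1=\|d_2\|_1=1$ and their angle is at least $35^\circ$,

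$$0.4\|Y\|_\infty\le|Y_1d_1+Y_2d_2|\le2\|Y\|_\infty .$$

The hull is thus within Euclidean distance $6e\le\tau_{\rm cvx}$ of $\widehat{\mathcal K}$, and the algorithm stops. Its output lies between $R^{-2e-2.5\tau_{\rm cvx}}$ and $R^{e-\tau_{\rm cvx}/2}$, which proves Item 3.

The depth bound is immediate from Step 1. For a fixed rational skeleton, all network data are explicit rational expressions in the template data and boundedly many powers of $\Theta$. They are therefore computable in polynomial time. ∎

## V. Hollow Regions and Hard Instances

### A. A Hollow Region with Two Resources

*Proof of Theorem 1:* Take an integer $N\ge\max(5/\delta,8/\tau_{\rm cvx})$ and $e=1/(13N^2)$. Stars 1 and 2 have only hubs, $t_1\in[-1,1]$ and $t_2\in[0,2]$, with weights $1$ and $N^2$. Star 3 is trivial. Use the base test $\ell\ge-1$ and the tests

$$t_1^2+N^2(t_2-j/N^2)^2\ge1-1/N,\qquad j=N,\dots,2N^2-N.\tag{16}$$

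These have the required form, with slopes $2j$. Each excludes a thin ellipse from $R=[-1,1]\times[0,2]$.

Let $\psi_0(t_1,t_2)$ be the smallest margin in (16). On $\partial R$, we have $\psi_0\ge1/N$, so Proposition 2 applies. On $R^{-1/N}$, some center $j/N^2$ is within $1/(2N^2)$ of $t_2$, and hence

$$\psi_0\le\Big(1-\frac1N\Big)^2+\frac1{4N^2}-1+\frac1N\le-\frac1{2N}.\tag{17}$$

If $\tilde Y(p)\in R^{-2/N}$, then $Y(p)\in R^{-1/N}$ and $\tilde\psi(p)<0$. By Item 2, $R^{-2/N}$ is disjoint from $\mathcal Y_{\rm AC}$. By Item 1, the feasible fraction of $\mathcal K_1$ is at most

$$1-\frac{(1-2/N)^2}{(1+e)^2}\le\frac5N\le\delta .$$

For $\lambda^*=0$, Item 3 gives $R^{-1/2}\subseteq\mathcal H^{\rm safe}\subseteq R^{-2/N}$. ∎

### B. Hardness of Interior Certification

We use two standard facts. The first follows from Brouwer's theorem: if a continuous map on a rectangle $Q$ moves each point by at most $a$, its image contains $Q^{-a}$.

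The second is the classical quadratic encoding of subset sum [10]. Let $a_m$ be positive integers, and let $\Sigma$ be their set of subset sums. For $\xi_m\in[-a_m,a_m]$, put

$$X=\sum_m(\xi_m+a_m),\qquad\Delta=\sum_m\frac{a_m^2-\xi_m^2}{a_m}.$$

Each term of $\Delta$ is at least $a_m-|\xi_m|$. Therefore

$$\operatorname{dist}(X,2\Sigma)\le\Delta\le\sum_ma_m ,\tag{18}$$

and every $X\in2\Sigma$ is attained with $\Delta=0$.

*Proof of Theorem 2, Item 1):* We reduce from the NP-complete question of whether a given integer $b\ge1$ lies in $\Sigma$. Keep $N$, $e$, the base test, and stars 1 and 2 from Section V-A.

Give star 3 the leaves $p_{3m}=\varsigma\xi_m$, with weights $6/(a_m\varsigma^2)$. Give its hub the weight $1/(b\varsigma^2)$, and fix the hub variable so that $t_3=\varsigma(X-b+1/2)$. Choose the rational $\varsigma>0$ so that $\chi t_3$ varies by at most $e$. After a translation of coordinates, $R$ is the same square as before, and $\tilde Y(p)$ is within $2e$ of $(t_1,t_2)$.

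Let $\ell_3^0$ be the value of $\ell_3$ on $\mathcal P_0$. Then

$$G:=\ell_3-\ell_3^0=X(X-2b+1)/b-6\Delta .$$

Raise the constants $\beta_{2j}$ of the tests (16) by $\ell_3^0$, so that their smallest margin becomes $\psi_0+G$. With $\bar\ell$ an upper bound of $\ell$ on $\mathcal P$, add one test on $t_3$:

$$\ell\ge\bar\ell+1+(\bar\ell+2)(X-2b-1).$$

Its margin is at least $1$ for $X\le2b$, and at most $-1$ for $X\ge2b+1$. On $\mathcal P_0$ we have $X=G=0$, so Proposition 2 applies. The number of tests is independent of the instance.

Suppose $b\notin\Sigma$. If $X\le2b-1$, then $G\le0$. If $|X-2b|\le1$, then $\Delta\ge1$ by (18), and $G\le2(2b+1)/b-6\le0$. Thus $\psi\le\max(\psi_0,-1)$ throughout $\mathcal P$. By (17), $R^{-2/N}$ is infeasible. As in Theorem 1, the network is hollow and $\mathcal H^{\rm safe}\cap\mathcal Y_{\rm AC}=\varnothing$.

Suppose $b\in\Sigma$. Every point of $\mathcal K_1$ equals $\tilde Y(p)$ for some $p\in\mathcal P_0$. The function $\psi_0$ is $3N$-Lipschitz on $R$. If $(t_1,t_2)$ is within $4e$ of $\partial R$, then $\psi(p)\ge1/N-12Ne\ge e$, and the point is feasible.

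Otherwise the point lies in $R^{-2e}$. Fix star 3 at a dispatch with $X=2b$ and $\Delta=0$. Then $G=2$, so $\psi\ge1$ for all $(t_1,t_2)\in R$. By Brouwer's theorem, one of these dispatches reaches the point. Hence $\mathcal K_1\subseteq\mathcal Y_{\rm AC}$. ∎

*Proof of Theorem 2, Item 2):* The following problem is $\Pi_2^p$-complete [11], [12]. Given integers $b_0$, $b_1,\dots,b_n$ and $b'_1,\dots,b'_{n'}$, decide whether

$$\forall\,\mathsf x\in\{0,1\}^n\ \ \exists\,\mathsf x'\in\{0,1\}^{n'}:\quad\sum_{i=1}^nb_i\mathsf x_i+\sum_{j=1}^{n'}b'_j\mathsf x'_j=b_0 .\tag{19}$$

By complementing variables and discarding trivial cases, we may assume $b_i\ge0$, $b'_j>0$, and

$$0\le b_0<V:=1+\sum_{i\ge1}b_i+\sum_jb'_j .$$

Let $M=2^{\bar n}$ be the least power of two with $M\ge128\cdot4^nV$, and put $b_i=0$ for $n<i\le\bar n$. Take as the integers $a_m$ the numbers

$$Mb_i+2^{i-1}\quad(1\le i\le\bar n),\qquad Mb'_j\quad(1\le j\le n').$$

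Their sum is $A=MV-1$. For $0\le k<M$, reduction modulo $M$ shows that $Mb_0+k\in\Sigma$ exactly when the $n$ lowest bits of $k$ form a vector $\mathsf x$ for which the equation in (19) is solvable.

Star 1 has only a hub $t_1\in[-1,1]$, of weight $32A$. Star 2 has the leaves $\xi_m$, with weights $8/a_m$. Its hub has weight $32A/M^2$ and ranges over the interval for which

$$t_2=X-2Mb_0-M+\xi_0,\qquad\xi_0\in[-3/2,3/2].$$

Star 3 is trivial. Use only the base test, with $\beta_0$ chosen so that

$$\psi=32At_1^2+32At_2^2/M^2-8\Delta+1 .$$

The rectangle $R$ contains $[-1,1]\times[-M,M-1]$. By (18), $\psi\ge1$ whenever $|t_1|\ge1/2$ or $|t_2|\ge M/2$, which includes $\partial R$. Apply Proposition 2 with $e=1/(AN)$, where $N\ge8/\tau_{\rm cvx}$ is a fixed integer.

Suppose (19) holds, and consider a point $\tilde Y(p)\in\mathcal K_1$. It is feasible if $|t_1|\ge1/2$ or $|t_2|\ge M/2$. Otherwise its first coordinate has absolute value at most $1/2+e$, and its second is within 1 of $2k-M$ for some integer $0\le k<M$. Fix the leaves so that $X=2(Mb_0+k)$ and $\Delta=0$. Then $\psi\ge1$ for all $(t_1,\xi_0)$, and Brouwer's theorem gives a dispatch that reaches the point. Hence $\mathcal H^{\rm safe}\subseteq\mathcal K_1\subseteq\mathcal Y_{\rm AC}$.

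Suppose (19) fails for the vector with binary value $k_0<2^n$. Put $k=M/2+k_0$, so that $Mb_0+k\notin\Sigma$. The point $(0,2k_0)$ lies in $R^{-1/2}\subseteq\mathcal H^{\rm safe}\subseteq\mathcal K_1$. Any dispatch that reaches it satisfies

$$|t_1|\le e,\qquad|t_2|\le2^{n+1},\qquad|X-2(Mb_0+k)|\le3/2+e .$$

By (18), $\Delta\ge1/2-e$. Therefore $\psi\le1+1-(4-8e)+1<-e$, and the point is infeasible. ∎

## VI. Discussion

The sweeping argument of [1] uses exactness at every tracing parameter. Corollary 1 shows that, if exactness is the only information, no open set of parameters can be left out. Adding directions, tightening the residual tolerance, or checking any fixed finite list of weights does not repair the ex-post test. Sound sufficient conditions can still be weakened, but Theorem 2 limits how far. Unless P = NP, no polynomial-time test accepts all fully feasible regions while rejecting all hollow ones. Unless NP = coNP, no proof system gives polynomial-size, efficiently checkable certificates for all fully feasible regions, even though the regions are planar and their boundaries are exact.

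These statements concern exact feasibility in the worst case. The constructed networks have widely separated impedances, and their fixed flows are much larger than their flexible range. By (14), the voltage violations are of order $\kappa h_c$, which is very small. The hardness proofs use large binary numbers and do not establish strong NP-hardness. We do not suggest that the regions computed in [1] for the 94- and 141-node networks contain infeasible points. The results show that zero boundary residuals alone cannot exclude such points.

## VII. Conclusion

In shunt-free radial networks with two R/X ratios, an exactly traced AR-OPF boundary can enclose an almost entirely infeasible region. Recognizing this situation is NP-hard, and deciding full interior feasibility is $\Pi_2^p$-hard, for binary-encoded data at bounded depth. With one ratio and $v^{\max}<2v^{\min}$, the interior is always feasible. Two questions remain open here: 1) whether a hollow region with an exact boundary can also satisfy (C4′-FR) of [1] for some weight; 2) how large the interior voltage violation can be for a given voltage band.
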